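\documentclass[11pt]{article}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Exp}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\convprob}{\stackrel{P}{\rightarrow}}
\newcommand{\eqdist}{\stackrel{\rm d}{=}}
\newcommand{\cI}{{\cal I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\title{Weak limits of the Bahadur-Kiefer process of stationary partial sums
and their counting process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent {\it Abstract:}
The Bahadur-Kiefer process of partial sums and their counting process has no
weak limit in the usual short and long memory models. We ask when it does
have one. For non-negative stationary ergodic summands with finite positive
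mean, we show that the possible limits are exactly the random lines $t\Xi$
with $\Xi\ge0$. For non-constant, non-negative, square integrable functions
of a stationary Gaussian sequence whose correlations $\rho(n)$ decrease to
zero, a non-zero limit exists if and only if
$\rho(n\rho(n))/\rho(n)-1=o(1/\log(1/\rho(n)))$, whatever the Hermite rank.
For $\rho(n)=\exp(-\kappa\log^\beta(n+1))$ this means $\beta<1/3$. At
$\beta=1/3$ the finite dimensional distributions still converge to those of
a random line, while the graph of the process fills a random triangle, which
we identify.
\end{quotation}

\section{Introduction}

Let $\{Y_j\}$ be a stationary ergodic sequence of non-negative random
variables with mean $0<\mu<\infty$. For $t\ge0$ put
\begin{equation}\label{SN}
S(t):=\sum_{j=1}^{[t]}Y_j,\qquad X(t):=S(t)-\mu t,\qquad
N(t):=\inf\{s\ge1:\,S(s)>t\}.
\end{equation}
To first order, the fluctuations of the partial sums $S$ and of their
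counting process $N$ cancel each other. What remains is the Bahadur-Kiefer
process $Q$, whose integral is the Vervaat process $Z$:
\begin{equation}\label{QZ}
Q(t):=S(t)+\mu N(\mu t)-2\mu t,\qquad Z(t):=\mu\int_0^tQ(s)\,ds.
\end{equation}
We say that $Q$ {\it has a weak limit} if, for some constants $a_n>0$,
\begin{equation}\label{weak}
\frac{Q(nt)}{a_n}\Rightarrow R(t),\qquad n\to\infty,
\end{equation}
in $D[0,1]$ with the Skorokhod topology, where $R$ is not almost surely
identically zero on $[0,1)$.

Our main examples are subordinated sequences $Y_j=G(\eta_j)$. Here
$\{\eta_j,\,j\in\mathbb Z\}$ is a stationary Gaussian sequence with mean
zero, variance one and correlations $\rho_k:=\Exp(\eta_0\eta_k)$, and
\begin{equation}\label{hermite}
G(\eta_0)-\mu=\sum_{q=m}^\infty\frac{J_q}{q!}H_q(\eta_0),\qquad J_m\ne0,
\end{equation}
is the expansion in $L^2$ with respect to the monic Hermite polynomials. The
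integer $m\ge1$ is the Hermite rank of $G$.

\subsection{Bahadur-Kiefer processes}

The original process of Bahadur \cite{Bahadur} and Kiefer \cite{Kiefer} is
the sum of the uniform empirical and quantile processes. For i.i.d.\
observations it has no non-degenerate weak limit under any normalization.
Vervaat \cite{Vervaat72} gave a structural reason: its integral converges to
the square of a Brownian bridge, which is not differentiable.

Long memory can remove this obstruction. The limit of the empirical process
is then a deterministic function multiplied by a single random variable
(Dehling and Taqqu \cite{DT}). Under smoothness conditions the empirical
Bahadur-Kiefer process also converges, to a deterministic function multiplied
by the square of that variable. See Cs\"org\H o, Szyszkowicz and Wang
\cite{CSW} and Cs\"org\H o and Kulik \cite{CK}.

\subsection{Partial sums and counting processes}

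For the process $Q$, the known results on weak convergence are negative.
Cs\'aki, Cs\"org\H o, Rychlik and Steinebach \cite{CCRS} excluded it for
i.i.d.\ summands with four moments, building on Deheuvels and Mason
\cite{DM}. Weakly dependent summands were treated in \cite{CCK10}. Cs\'aki,
Cs\"org\H o and Kulik \cite{CCK13} considered subordinated sequences of
Hermite rank one with correlations of order $k^{-\alpha}$, $0<\alpha<1$. They
approximated $Z$ by the square of a fractional Brownian motion and concluded
that, in contrast with the empirical case, such long memory does not produce
a weak limit. For $\alpha<2-\sqrt2$, Cs\'aki and Cs\"org\H o \cite{CC} went
on to find a strong approximation of $Q$ and the limit law of $Q(n)$. Each of
these arguments starts from an invariance principle for $S$ with a known,
rough limit.

This leaves a question that, to our knowledge, has not been considered:
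{\it can $Q$ have a weak limit at all, and if so, when?}

We first determine all possible limits, assuming no invariance principle, no
mixing rate and no moment beyond the first. They are the random lines $t\Xi$,
$\Xi\ge0$. It follows that there is no weak limit whenever the weak law of
large numbers holds at some polynomial rate. We then give a necessary and
sufficient condition for subordinated sequences with monotone correlations.
The condition does not involve $G$. It places the transition inside the
boundary case $\alpha=0$, at correlations such as $\exp(-(\log k)^{1/3})$.
When it holds, the limit is $tH_m^2(\xi)$ with $\xi$ standard normal, which
has the same product form as in the empirical case.

Section \ref{sec:statement} contains the four theorems, and Section
\ref{sec:cons} their consequences and examples. In Section \ref{sec:p1} we
prove a deterministic inequality that yields a converse to Vervaat's theorem,
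and use it to find the possible limits. Section \ref{sec:p2} develops
reduction principles for slowly varying correlations. The critical case is
treated in Section \ref{sec:p3}, and the criterion is proved in Section
\ref{sec:p4}.

\section{Results}

\subsection{Statements of results}\label{sec:statement}

We work under one of two assumptions.
\begin{itemize}
\item[(A)] $\{Y_j\}$ is stationary and ergodic, $P(Y_0\ge0)=1$, and
$0<\mu=\Exp Y_0<\infty$.
\item[(B)] $Y_j=G(\eta_j)$, where $G\ge0$ and $0<\Var\,G(\eta_0)<\infty$. The
correlations $\rho_k$, $k\ge0$, are positive, nonincreasing and tend to zero.
\end{itemize}
A stationary Gaussian sequence with $\rho_k\to0$ is ergodic, so (B) implies
(A).

\begin{thm}\label{thm1}
{\rm (a)} Assume {\rm (A)}, and suppose that $Q$ has a weak limit as in
{\rm (\ref{weak})}. Then, almost surely, $R(t)=t\Xi$ for all $t\in[0,1]$,
where $\Xi\ge0$. The sequence $a_n/n$ is slowly varying and tends to zero,
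and for every $T>0$
\begin{equation}\label{lin}
\begin{split}
\sup_{0\le t\le T}|X(nt)-tX(n)|&=o_P(\sqrt{na_n}),\\
\sup_{0\le t\le T}\Big|Q(nt)-\frac{tX^2(n)}{\mu n}\Big|&=o_P(a_n).
\end{split}
\end{equation}

{\rm (b)} For every random variable $\Xi\ge0$ there are a bounded sequence
satisfying {\rm (A)} and constants $a_n$ such that
$Q(nt)/a_n\Rightarrow t\Xi$ in $D[0,1]$.
\end{thm}

Under (B) we write $\rho(x):=\rho_{[x]}$ for $x\ge0$, and
\begin{equation}\label{Lambda}
\ell_n:=\log\frac1{\rho_n},\qquad
\Lambda_n(x):=\ell_n\left(\frac{\rho(n\rho_n^x)}{\rho_n}-1\right),\qquad
\hat a_n:=\frac{J_m^2}{\mu\,(m!)^2}\,n\rho_n^m .
\end{equation}
For each $n$, the function $\Lambda_n$ is nondecreasing on the real line and
$\Lambda_n(0)=0$. Below, $\xi$ and $\xi^{(t)}$, $t>0$, are independent
standard normal random variables.

\begin{thm}\label{thm2}
Assume {\rm (B)}, let $\rho$ be slowly varying, and suppose that
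$\vartheta_n:=\rho_n/\rho(n\rho_n^{m/2})\to\vartheta\in[0,1]$. Then the
finite dimensional distributions of
$\{\vartheta_n^{m/2}Q(nt)/\hat a_n,\ t>0\}$ converge to those of
$$
tH_m(\xi)\,H_m\big(\sqrt\vartheta\,\xi+\sqrt{1-\vartheta}\,\xi^{(t)}\big).
$$
\end{thm}

\begin{thm}\label{thm3}
Assume {\rm (B)}, and suppose that $\Lambda_n(x)\to\lambda x$ for every
$x>0$, where $0\le\lambda<\infty$. Put $w:=m\sqrt{\lambda/2}$. Then the
finite dimensional distributions of $Q(nt)/\hat a_n$ converge to those of
$tH_m^2(\xi)$. The closure of the graph $\{(t,Q(nt)/\hat a_n):0\le t\le1\}$
converges in distribution, with respect to the Hausdorff metric, to
\begin{equation}\label{triangle}
\Gamma(\xi):=\big\{\big(t,\,tH_m(\xi)H_m(\xi+y)\big):\ 0\le t\le1,\
|y|\le w\big\}.
\end{equation}
\end{thm}

For $\lambda>0$, the set $\Gamma(\xi)$ is almost surely a non-degenerate
triangle with a vertex at the origin.

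\begin{thm}\label{thm4}
Assume {\rm (B)}. Then $Q$ has a weak limit, under some normalization, if and
only if
\begin{equation}\label{crit}
\lim_{n\to\infty}\left(\frac{\rho(n\rho_n)}{\rho_n}-1\right)
\log\frac1{\rho_n}=0.
\end{equation}
In that case $Q(nt)/\hat a_n\Rightarrow tH_m^2(\xi)$ in $D[0,1]$.
\end{thm}

\subsection{Consequences of Theorems \ref{thm1}--\ref{thm4}}\label{sec:cons}

We begin with the negative consequences of Theorem \ref{thm1}.

\begin{cor}\label{cor1}
Assume {\rm (A)}. If $S(n)-\mu n=O_P(n^{1-\delta})$ for some $\delta>0$, then
$Q$ has no weak limit. If $\{Y_j\}$ is strongly mixing in the sense of
Rosenblatt, then any weak limit of $Q$ is non-random.
\end{cor}

Indeed, (\ref{lin}) gives $X^2(n)/(\mu na_n)\Rightarrow\Xi$ with
$na_n=n^{2+o(1)}$, which proves the first statement. For the second, the
variables $X(n)/\sqrt{na_n}$ and $(X(3n)-X(2n))/\sqrt{na_n}$ are tight and
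asymptotically independent, while by (\ref{lin}) their difference tends to
zero in probability.

\begin{rem}\label{rem1}
{\rm Under (A), the first statement covers all square integrable sequences
with $\Cov(Y_0,Y_k)=O(k^{-\delta})$ for some $\delta>0$. Thus it extends the
non-convergence result of \cite{CCK13} to every Hermite rank, and to
sequences with no Gaussian structure. It also covers i.i.d.\ summands with a
moment of some order greater than one. A finite mean alone is not enough: for
non-negative i.i.d.\ summands with $P(Y_0>x)\sim x^{-1}(\log x)^{-4/3}$, we
have $n^{-1}(\log n)^{2/3}Q(nt)\Rightarrow9t/\mu$. This is verified at the
end of Section \ref{sec:p1}.}
\end{rem}

Next, consider
\begin{equation}\label{family}
\rho_k=\exp\big(-\kappa\log^\beta(k+1)\big),\qquad\kappa>0,\quad0<\beta\le1.
\end{equation}
These sequences are convex and decrease to zero, so they are correlation
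sequences by P\'olya's criterion. Polynomial decay is the case $\beta=1$,
which is covered by Corollary \ref{cor1}. For $\beta<1$ and $x>0$,
$$
\log\frac{\rho(n\rho_n^x)}{\rho_n}\sim x\beta\kappa^2(\log n)^{2\beta-1},
$$
and Theorems \ref{thm2}--\ref{thm4} give the following picture.

\begin{cor}\label{cor2}
Assume {\rm (B)} and {\rm (\ref{family})}. Then $Q$ has a weak limit if and
only if $\beta<1/3$. Moreover:
\begin{itemize}
\item[{\rm (i)}] For $\beta<1/2$, the finite dimensional distributions of
$Q(nt)/\hat a_n$ converge to those of $tH_m^2(\xi)$.
\item[{\rm (ii)}] For $\beta=1/3$, the graph converges to the triangle
{\rm (\ref{triangle})} with $w=m\sqrt{\kappa^3/6}$. In particular, if $m=1$,
$$
\frac{\mu}{J_1^2\,n\rho_n}\sup_{0\le t\le n}|Q(t)|\ \Rightarrow\
|\xi|\Big(|\xi|+\sqrt{\kappa^3/6}\Big).
$$
\item[{\rm (iii)}] {\rm Theorem \ref{thm2}} applies with
$\vartheta=e^{-m\kappa^2/4}$ for $\beta=1/2$, and with $\vartheta=0$ for
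$1/2<\beta<1$.
\end{itemize}
\end{cor}

\begin{rem}
{\rm The two factors in (\ref{crit}) have the following meaning. The value
$Q(nt)$ is essentially an increment of $X$ over a window of length of order
$n\rho_n^{m/2}$. The standardized mean of the $\eta_j$ in such a window
differs from the standardized mean over $[1,n]$ by a normal variable of
variance about $\Lambda_n(m/2)/\ell_n$. Convergence to a line at fixed times
requires this variance to vanish. Uniform convergence requires control of
about $e^{m\ell_n/2}$ windows at once, which accounts for the logarithm.}
\end{rem}

\begin{rem}
{\rm Condition (\ref{crit}) also holds for $\rho_k=(1+\log(k+1))^{-\kappa}$,
$\kappa>0$. Theorem \ref{thm4} does not assume regular variation of $\rho$,
but both parts of its proof use monotonicity. We do not claim a criterion for
non-monotone correlations.}
\end{rem}

\section{Proofs}

Replacing $Y_j$ by $Y_j/\mu$ divides $X$ and $Q$ by $\mu$, so we take
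$\mu=1$. The letter $C$ denotes finite constants that do not depend on $n$ or
on the intervals considered. For Potter's bounds, the characterization theorem
for regular variation and the monotone density theorem, we refer to
\cite[Chapter 1]{BGT}.

\subsection{Preliminary results and proof of Theorem \ref{thm1}}\label{sec:p1}

Vervaat's theorem leads from $X$ to $Q$. The following pathwise inequality
allows us to go back. It is a quantitative form of the folklore iteration
argument which shows that the increasing bijections $f$ of the line with
$f(x)+f^{-1}(x)=2x$ are translations.

\begin{lem}\label{lem1}
Let $Y_j\ge0$ be numbers with infinite sum, and suppose that
$a:=\sup_{0\le t\le T}|S(t)+N(t)-2t|\le T$. Then
$$
|X(t)-X(s)|\le4\sqrt{a|t-s|}+2a,\qquad 0\le s,t\le T/64.
$$
\end{lem}
{\bf Proof.}
Note that $a\ge N(0)\ge1$. Put $S(0-)=N(0-)=0$. Both $S$ and $N$ are
nondecreasing, so their jumps on $[0,T]$ are at most $2a$. Let $\phi$ be one
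of these two functions, let $\psi$ be the other, and put $D(t):=\phi(t)-t$.
By the definition of $N$, we have $\psi(\phi(t)-)\le t\le\psi(\phi(t))$.
Hence, if $t$ and $\phi(t)$ are in $[0,T]$,
$$
|D(\phi(t))-D(t)|=|Q(\phi(t))-\psi(\phi(t))+t|\le3a.
$$
Consider the orbit $t_0=t$, $t_{i+1}=\phi(t_i)$. If $t_0,\ldots,t_{k-1}$ are
in $[0,T]$, summation gives
\begin{equation}\label{orbit}
|t_k-t-kD(t)|\le\tfrac32\,ak(k-1).
\end{equation}
If $t\le T$ and $D(t)\le0$, the orbit is nonincreasing and stays in $[0,T]$.
Then $t_k\ge0$ and (\ref{orbit}) with $k=\lceil\sqrt{T/a}\,\rceil$ yield
$D(t)\ge-\frac52\sqrt{aT}$. This lower bound holds for both choices of
$\phi$, and the two functions $D$ add up to $Q$. Therefore
$|D|\le4\sqrt{aT}$ on $[0,T]$.

Now let $0\le s<t\le T/64$ and $k=\lceil\sqrt{(t-s)/a}\,\rceil$. Since
$k-1\le\frac18\sqrt{T/a}$, the bound on $|D|$ shows that (\ref{orbit})
applies to the orbits of both $s$ and $t$. Monotonicity gives $s_k\le t_k$,
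whence
$$
D(s)-D(t)\le\frac{t-s}k+3a(k-1)\le4\sqrt{a(t-s)}.
$$
Applying this with $D=X$ and with $D=Q-X$ proves the lemma.
\proofend

\noindent{\bf Proof of Theorem \ref{thm1}(a).}
By the ergodic theorem, $S(t)/t\to1$ and $N(t)/t\to1$ almost surely. Hence
$\sup_{t\le n}|Q(t)|/n\to0$, and as $R$ is not zero, $a_n/n\to0$. Put
$$
d_n:=\sqrt{na_n},\qquad X_n(t):=X(nt)/d_n .
$$
By (\ref{weak}), $\sup_{t\le n}|Q(t)|=O_P(a_n)$. Lemma \ref{lem1} with $T=n$
then shows that $X_n$ is tight on $[0,1/64]$, with continuous limit points.
By stationarity the same is true on $[0,\infty)$, and every limit point has
stationary increments.

Let $(W,R)$ be a subsequential limit in law of $(X_n,Q(n\,\cdot)/a_n)$. We
use the identity (2.5) of \cite{CCRS},
$$
Z(t)=\frac12X^2(t)-\frac12Q^2(t)+\int_{N(t)}^t(X(s)-X(t))\,ds,
$$
which is a rearrangement of $\int_0^tN(s)\,ds+\int_0^{N(t)}S(s)\,ds=tN(t)$.
Uniformly in $t\le n$, we have $N(t)-t=Q(t)-X(t)=O_P(d_n)=o_P(n)$. So the
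last two terms in the identity are $o_P(d_n^2)$, and
\begin{equation}\label{WR}
W^2(t)=2\int_0^tR(s)\,ds,\qquad0\le t\le1.
\end{equation}
The law of $V:=|W|$ on $[0,1]$ is thus independent of the subsequence, and
$|X_n|\Rightarrow V$ on $[0,1]$ along the full sequence. By assumption $V$ is
not almost surely zero on $[0,1]$. Since $W$ has stationary increments, the
same holds on every $[0,h]$, $h>0$.

Next we use Lamperti's argument \cite{Lamperti}. Put $d(x):=d_{[x]}$ and fix
$0<h\le1$. As $x\to\infty$, the process $|X(hx\,\cdot)|$ converges on $[0,1]$
to $V(h\,\cdot)$ when divided by $d(x)$, and to $V$ when divided by $d(hx)$.
Neither limit is zero, so $d(hx)/d(x)$ has a finite positive limit. Hence $d$
is regularly varying with some index $\nu$, and
\begin{equation}\label{ss}
\{V(ht),\,0\le t\le1\}\eqdist\{h^\nu V(t),\,0\le t\le1\}.
\end{equation}
In particular $P(V(1)>0)>0$. Also $\nu\le1$, because $d_n=o(n)$.

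Let $\tau$ be uniform on $[0,1]$ and independent of $(W,R)$. Put
$W':=R(\tau)/W(\tau)$ if $W(\tau)\ne0$, and $W':=0$ otherwise. Then
\begin{equation}\label{deriv}
\frac{W(\tau+h)-W(\tau)}h\convprob W',\qquad h\downarrow0.
\end{equation}
On $\{W(\tau)\ne0\}$ this follows from (\ref{WR}) and the right continuity of
$R$. For the complement, continuity of translation in $L^1$, applied to the
indicator of the zero set of $W$, gives $P(W(\tau)=0\ne W(\tau+h))\to0$.

By stationarity of increments, $|W(\tau+\cdot)-W(\tau)|$ has the law of $V$.
Thus (\ref{ss}) and (\ref{deriv}) give, for $0<t\le1$,
$$
h^{\nu-1}(V(1),V(t))\Rightarrow(|W'|,t|W'|),\qquad h\downarrow0.
$$
This rules out $\nu<1$. So $\nu=1$, the sequence $a_n/n=d_n^2/n^2$ is slowly
varying, and $V(t)=tV(1)$ almost surely. (For related degeneracy results for
self-similar processes, see Vervaat \cite{Vervaat85}.) By continuity and
(\ref{WR}), we get $W(t)=tW(1)$ and $R(t)=tW^2(1)$ for $0\le t<1$.

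This holds for every subsequential limit, which proves (\ref{lin}) for
$T=1/2$. For an integer $T\ge1$, apply that case with $n'=2Tn$ in place of
$n$. Since $a_{n'}\sim2Ta_n$, it gives $X(n)/n=X(n')/n'+o_P(d_n/n)$, and then
(\ref{lin}) for $T$. Finally, (\ref{lin}) with $T=1$ shows that $R$ is linear
on the closed interval $[0,1]$.
\proofend

\noindent{\bf Proof of Theorem \ref{thm1}(b).}
We use the following observation. Suppose that $\theta_n\convprob1$, that
$e_n=o(n)$, and that $S(u)=\theta_nu+O_P(e_n)$ uniformly in $u\le2n$. Then
$N(u)=u/\theta_n+O_P(e_n)$ uniformly in $u\le n$, and so
\begin{equation}\label{invert}
\sup_{0\le t\le1}\big|Q(nt)-nt(\theta_n-1)^2/\theta_n\big|=O_P(e_n).
\end{equation}

The construction is a variant of Matheron's dead leaves model (see
\cite{BGR}). Let $\pi$ be the symmetric law of $\pm\sqrt\Xi$, and put
$L(v):=\exp(e^{9v})$. Take a Poisson process of points $(x,v,z)$ in
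$\mathbb R\times(0,\infty)\times\mathbb R$ with intensity
$L(v)^{-1}dx\,dv\,\pi(dz)$. Regard each point as the interval $[x,x+L(v))$,
with level $v$ and mark $z$. The levels of the intervals covering a given site
form a Poisson process of unit rate on $(0,\infty)$. Define
$$
Y_j:=1+\chi\big(z/(1+v)\big),\qquad\chi(x):=\max(-1,\min(x,1)),
$$
where $(v,z)$ belongs to the interval of lowest level that covers $j$. Then
$0\le Y_j\le2$ and $\Exp Y_j=1$. The sequence is stationary and ergodic,
being a factor of the i.i.d.\ restrictions of the Poisson process to the
strips $k\le x<k+1$.

For large $n$, define $v_n$ by $L(v_n)=L_n:=n/\sqrt{\log n}$, and put
$p_n:=e^{-v_n}\sim(\log n)^{-1/9}$. Call an interval short if its level is at
most $v_n$, and long otherwise. The expected number of long intervals with an
endpoint in $[0,2n]$ is at most
$$
4n\int_{v_n}^\infty\frac{dv}{L(v)}\le\frac{4n}{9L_n\log L_n}\to0.
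$$
Let $(v^*,z^*)$ belong to the long interval of lowest level that covers $0$.
Then $v^*-v_n$ is standard exponential, so the law of
$z_n:=v_n\chi(z^*/(1+v^*))$ converges to $\pi$. Let $B_j$ be the indicator
that no short interval covers $j$, and put $A_j:=(Y_j-1)(1-B_j)$. With
probability tending to one,
$$
Y_j-1=A_j+B_jz_n/v_n,\qquad1\le j\le2n.
$$
We have $|A_j|\le1$, $\Exp A_j=0$ and $\Exp B_j=p_n$. Within each residue
class modulo $[L_n]+1$ the pairs $(A_j,B_j)$ are independent. By Doob's $L^2$
inequality in each class, the partial sums of $A_j$ and of $B_j-p_n$ up to
$2n$ are uniformly $O_P(e_n)$, where $e_n:=\sqrt{nL_n}=n(\log n)^{-1/4}$.
Hence (\ref{invert}) applies with $\theta_n=1+z_np_n/v_n$. Take
$a_n:=n(p_n/v_n)^2=n(\log n)^{-2/9+o(1)}$. Then $e_n=o(a_n)$, and
$Q(nt)/a_n=tz_n^2+o_P(1)$ uniformly on $[0,1]$.
\proofend

For the i.i.d.\ example of Remark \ref{rem1}, truncate the original summands
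at $e_n=n/\log n$. We have
$$
nP(Y_0>e_n)\to0,\quad n\Exp(Y_0^2;Y_0\le e_n)=o(e_n^2),\quad
\Exp(Y_0;Y_0>e_n)\sim3(\log n)^{-1/3}.
$$
By Kolmogorov's inequality, (\ref{invert}) applies to $\{Y_j/\mu\}$ with
$1-\theta_n\sim3(\log n)^{-1/3}/\mu$, and the claim follows.

\subsection{Reduction principles and proof of Theorem \ref{thm2}}
\label{sec:p2}

Assume (B) from now on. An interval will mean a finite set of consecutive
integers. For an interval $\cI$, let $\bar\eta_\cI$ be the mean of the
$\eta_j$, $j\in\cI$, and let
$\zeta_\cI:=\bar\eta_\cI/\sqrt{\Var\,\bar\eta_\cI}$. We also write
$$
c:=\frac{J_m}{m!},\qquad\eps_n:=\rho_n^{m/2},\qquad b=b_n:=[n\eps_n],\qquad
S_m(u):=\sum_{j=1}^{[u]}H_m(\eta_j),
$$
$$
\xi_n:=\zeta_{[1,n]},\qquad\zeta(u):=\zeta_{(u,u+b]}.
$$
Thus $\hat a_n=c^2n\eps_n^2$, and $\xi_n$ and $\zeta(u)$ are standard normal.

\begin{lem}\label{lem2}
Suppose that $\rho(n\rho_n^x)\sim\rho_n$ for some $x>0$. Then $\rho$ is slowly
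varying, and $\rho(n\rho_n^x)\sim\rho_n$ for every real $x$. If, in addition,
$\Lambda_n(x_2)-\Lambda_n(x_1)\to0$ for some $x_1<x_2$, then
$\Lambda_n(x)\to0$ for every $x$.
\end{lem}
{\bf Proof.}
Since $\rho_n\to0$, monotonicity gives $\rho(n/2)\sim\rho_n$, and hence slow
variation. Applying the hypothesis at $[n\rho_n^x]$ shows that it holds with
$2x$ in place of $x$. So it holds for all $x>0$. For $x>0$ and
$n'=[n\rho_n^{-x}]$ we have $n'\rho_{n'}^x\le n\le n'$, so that
\begin{equation}\label{upward}
\rho_{n'}\le\rho_n\le\rho(n'\rho_{n'}^x)\sim\rho_{n'}.
\end{equation}
This settles the negative exponents.

Let $x_1<x_1'<x_2'<x_2$, let $y$ be real, and put $n'=[n\rho_n^y]$. Then
$\rho_{n'}\sim\rho_n$, $\ell_{n'}\sim\ell_n$ and
$n'\rho_{n'}^x\sim n\rho_n^{x+y}$. By monotonicity,
$$
\Lambda_n(y+x_2')-\Lambda_n(y+x_1')\le
(1+o(1))\big(\Lambda_{n'}(x_2)-\Lambda_{n'}(x_1)\big)\to0.
$$
Adding finitely many such increments proves the last statement.
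\proofend

For the rest of this subsection $\rho$ is slowly varying. Potter's bound then
reads $\rho_{L-1}/\rho_B\le C_\gamma(B/L)^\gamma$ for $1\le L\le B$ and any
$\gamma>0$.

We need two standard inequalities. The first is hypercontractivity:
$\|F\|_p\le(p-1)^{q/2}\|F\|_2$ for $p\ge2$ and $F$ in the $q$th Wiener chaos
\cite[Chapter 5]{Janson}. The second is dyadic chaining. Let $|\cI|=B$ and
$p\ge2$, and suppose that $\|\sum_{j\in I}U_j\|_p\le M(|I|/B)^{3/4}$ for all
intervals $I\subset\cI$. Then, with an absolute constant $C$,
\begin{equation}\label{chain}
\Big\|\max_{I\subset\cI}\Big|\sum_{j\in I}U_j\Big|\Big\|_p\le CM.
\end{equation}
Indeed, each $I$ is a union of at most two dyadic subintervals of each length
$2^i\le B$, and there are at most $B/2^i$ of that length. So the norm is at
most $2M\sum_{2^i\le B}(B/2^i)^{1/2-3/4}$.

Let $F$ be centered and square integrable, with Hermite rank at least $q$,
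and let $w_j$ be constants with $|w_j|\le1$. For $I\subset\cI$, Potter's
bound gives
$$
\Var\sum_{j\in I}w_jF(\eta_j)\le C\sum_{i,j\in I}\rho_{i-j}^q
\le CB^2\rho_B^q(|I|/B)^{3/2}.
$$
Consequently,
\begin{equation}\label{max}
\Big\|\max_{I\subset\cI}\Big|\sum_{j\in I}w_jF(\eta_j)\Big|\Big\|_p
\le CB\rho_B^{q/2}
\end{equation}
for $p=2$, and for every fixed $p\ge2$ if $F=H_q$.

Fix $\gamma:=1/(4m)$, and measure the variation of $\rho$ near the scale $B$
by
$$
\delta(B):=\max_{1\le L\le B}\Big(\frac LB\Big)^\gamma
\Big(\frac{\rho_{L-1}}{\rho_B}-1\Big).
$$
Treating $L>hB$ by monotonicity and $L\le hB$ by Potter's bound, we obtain
\begin{equation}\label{delta}
\delta(B)\le\frac{\rho(hB)}{\rho_B}-1+Ch^{\gamma/2},\qquad0<h<1,
\end{equation}
with $C$ independent of $h$. In particular, $\delta(B)\to0$.

For $i,j\in\cI$ and $|\cI|=B$, the definition gives
\begin{equation}\label{rhoij}
0\le\frac{\rho_{i-j}}{\rho_B}-1\le\delta(B)\Big(\frac B{1+|i-j|}\Big)^\gamma.
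\end{equation}
Averaging over $i$, we see that $\Exp(\eta_j\bar\eta_\cI)$, $j\in\cI$, and
$\Var\,\bar\eta_\cI$ lie between $\rho_B$ and $(1+C\delta(B))\rho_B$. By
monotonicity, the upper bound for $\Exp(\eta_j\bar\eta_\cI)$ also holds for
$j\notin\cI$. Therefore, if $|\cI'|=B'$ and $d\le|i-j|\le d'$ for all
$i\in\cI$, $j\in\cI'$, then
\begin{equation}\label{corr}
\begin{split}
\sqrt{\rho_B\rho_{B'}}\;\Exp(\zeta_\cI\zeta_{\cI'})
&\ge(1-C\delta(B)-C\delta(B'))\,\rho(d'),\\
\sqrt{\rho_B\rho_{B'}}\;\Exp(\zeta_\cI\zeta_{\cI'})
&\le\min\{\rho(d),\,(1+C\delta(B))\rho_B\}.
\end{split}
\end{equation}

The next lemma splits off a common normal variable, as is customary in the
extreme value theory of strongly dependent sequences \cite{MY}. The
dependence of the bound on $p$ will be essential.

\begin{lem}\label{lem3}
Let $1\le q\le m$ and $|\cI|=B$. Then
$$
\max_{I\subset\cI}\Big|\sum_{j\in I}H_q(\eta_j)
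-|I|\rho_B^{q/2}H_q(\zeta_\cI)\Big|
\le B\rho_B^{q/2}(1+|\zeta_\cI|)^q\,{\cal E}_\cI,
$$
where $\|{\cal E}_\cI\|_p\le C\sqrt{p\,\delta(B)}$ whenever
$2\le p\le1/\delta(B)$, and $C$ does not depend on $p$.
\end{lem}
{\bf Proof.}
Write $\delta=\delta(B)$, $r_j:=\Exp(\eta_j\zeta_\cI)$ and
$\theta_j:=\eta_j-r_j\zeta_\cI$. The $\theta_j$ are independent of
$\zeta_\cI$. For $i,j\in\cI$, the estimates above give
$$
r_j=\rho_B^{1/2}(1+O(\delta)),\qquad
|\Exp(\theta_i\theta_j)|=|\rho_{i-j}-r_ir_j|\le
C\delta\rho_B\Big(\frac B{1+|i-j|}\Big)^\gamma.
$$
Let $\theta_j^{[k]}$ be the $k$th Wick power of $\theta_j$. It lies in the
$k$th chaos, and
$\Exp(\theta_i^{[k]}\theta_j^{[k]})=k!\,(\Exp\theta_i\theta_j)^k$. The
generating function of the Hermite polynomials yields
$$
H_q(\eta_j)=\sum_{k=0}^q\binom qk H_{q-k}(\zeta_\cI)\,r_j^{q-k}\theta_j^{[k]}.
$$
The term $k=0$ equals $\rho_B^{q/2}H_q(\zeta_\cI)(1+O(\delta))$. For $k\ge1$,
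since $k\gamma\le1/4$,
$$
\Var\sum_{j\in I}r_j^{q-k}\theta_j^{[k]}
\le C\rho_B^q\delta^k|I|^2(B/|I|)^{k\gamma}
\le C\rho_B^q\delta^kB^2(|I|/B)^{3/2}.
$$
By hypercontractivity and (\ref{chain}), the maximum of the absolute values
of these sums has $L^p$ norm at most $C(p\delta)^{k/2}B\rho_B^{q/2}$. Now use
$p\delta\le1$ and $|H_{q-k}(x)|\le C(1+|x|)^q$.
\proofend

Combine Lemma \ref{lem3} for $q=m$, $p=2$ with (\ref{max}) for $F=G-1-cH_m$.
As $B=|\cI|\to\infty$, we get
\begin{equation}\label{local}
\max_{I\subset\cI}\Big|\sum_{j\in I}(Y_j-1)
-c|I|\rho_B^{m/2}H_m(\zeta_\cI)\Big|=o_P(B\rho_B^{m/2}).
\end{equation}
For $\cI=[1,3n]$, (\ref{corr}) gives $\zeta_\cI-\xi_n\convprob0$, and so
\begin{equation}\label{Xlin}
\sup_{u\le3n}|X(u)-cu\eps_nH_m(\xi_n)|=o_P(b).
\end{equation}
Uniformly in $u\le2n$ we have $N(u)-u=o_P(n)$. Also
$0<S(N(u))-u\le Y_{N(u)}=o_P(\sqrt n)$ uniformly, because
$\Exp Y_0^2<\infty$. Hence $u-N(u)=X(N(u))+o_P(\sqrt n)$, where
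$\sqrt n=o(b\eps_n)$ by slow variation. It follows that
\begin{equation}\label{Nlin}
\sup_{u\le2n}|u-N(u)-cu\eps_nH_m(\xi_n)|=o_P(b),
\end{equation}
\begin{equation}\label{Qinc}
\sup_{u\le2n}|Q(u)-X(u)+X(N(u))|=o_P(b\eps_n).
\end{equation}
By (\ref{Nlin}), the events
$$
\Omega_{n,K}:=\Big\{\sup_{u\le2n}|u-N(u)|\le(K-1)b\Big\}
$$
satisfy $\lim_{K\to\infty}\liminf_nP(\Omega_{n,K})=1$. To prove convergence in
probability, it therefore suffices to work on $\Omega_{n,K}$ with a fixed
integer $K$.

\medskip\noindent{\bf Proof of Theorem \ref{thm2}.}
The estimates (\ref{Xlin})--(\ref{Qinc}) hold, with the same proof, on
$[0,Tn]$ for every fixed $T$. Fix $t>0$, and apply (\ref{local}) to
$\cI=(nt-Kb,nt+Kb]$. We have $\rho_{2Kb}\sim\rho_b$, and
$\zeta_\cI-\zeta(nt)\convprob0$ by (\ref{corr}). Hence (\ref{Qinc}) gives
$$
Q(nt)=c\,(nt-N(nt))\,\rho_b^{m/2}H_m(\zeta(nt))+o_P(b\rho_b^{m/2}).
$$
Since $\vartheta_n=\rho_n/\rho_b$, we conclude from (\ref{Nlin}) that
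\begin{equation}\label{point}
\vartheta_n^{m/2}Q(nt)/\hat a_n=tH_m(\xi_n)H_m(\zeta(nt))+o_P(1).
\end{equation}
So far only slow variation has been used. By (\ref{corr}),
$\Exp(\xi_n\zeta(nt))\sim\sqrt{\vartheta_n}$, and
$\Exp(\zeta(ns)\zeta(nt))\sim\vartheta_n$ for $s\ne t$. These variables are
jointly Gaussian, and the theorem follows.
\proofend

We shall also need a reduction principle that is uniform over all windows.

\begin{lem}\label{lem4}
If $\rho_b\sim\rho_n$, then
$$
\sup_{u\le2n}\big|Q(u)-c\,\big(S_m(u)-S_m(N(u))\big)\big|=o_P(b\eps_n).
$$
\end{lem}
{\bf Proof.}
On $\Omega_{n,K}$, the indices of the summands in $S(u)-S(N(u))$ lie in
\begin{equation}\label{blocks}
\cI_i:=((i-K)b,(i+K)b],\qquad i=[u/b].
\end{equation}
There are $O(1/\eps_n)$ such intervals. Write
$G-1-cH_m=\sum_{q=m+1}^{2m}(J_q/q!)H_q+F$, where $F$ has no Hermite
components of order below $2m+1$.

For $m<q\le2m$, use (\ref{max}) with $p=2m$. The largest absolute sum of
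$H_q(\eta_j)$ over subintervals of all the $\cI_i$ has $L^p$ norm at most
$C\eps_n^{-1/(2m)}b\rho_n^{(m+1)/2}=Cb\eps_n\rho_n^{1/4}$. For $F$, use
(\ref{max}) with $p=2$. The corresponding bound is
$C\eps_n^{-1/2}b\rho_n^{m+1/2}=o(b\eps_n)$. Now apply (\ref{Qinc}).
\proofend

\subsection{Proof of Theorem \ref{thm3}}\label{sec:p3}

Since $\ell_n\to\infty$, the hypothesis gives $\rho(n\rho_n^x)\sim\rho_n$ for
$x>0$. By Lemma \ref{lem2}, the results of Section \ref{sec:p2} are available.
The statement on finite dimensional distributions is Theorem \ref{thm2} with
$\vartheta=1$, the case $t=0$ being trivial.

For $x\ge0$ and any sequence $B=n\rho_n^{x+o(1)}$ of integers, we have
\begin{equation}\label{expand}
\frac{\rho_B}{\rho_n}=1+\frac{\lambda x+o(1)}{\ell_n},\qquad
\ell_n\delta(B)\to0.
\end{equation}
The first relation follows from the hypothesis by monotonicity. For $x=0$ one
also uses $\liminf_n\Lambda_n(-y)\ge-\lambda y$, $y>0$, which follows from
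(\ref{upward}). For the second relation, (\ref{delta}) with $h=\rho_n^y$ gives
$\limsup_n\ell_n\delta(B)\le\lambda y$ for every $y>0$.

Put $v:=\lambda m/2$, so that $w=\sqrt{mv}$. Let $\zeta_i:=\zeta(ib)$, and let
$\cI_i$ be as in (\ref{blocks}). By (\ref{corr}) and (\ref{expand}), uniformly
in $0\le i\le n/b$,
\begin{equation}\label{vars}
\Exp(\zeta_i-\xi_n)^2\le\frac{v+o(1)}{\ell_n},\qquad
\Exp(\zeta_{i+1}-\zeta_i)^2+\Exp(\zeta_{\cI_i}-\zeta_i)^2=o(1/\ell_n).
\end{equation}
The number of these indices is $\exp((m/2+o(1))\ell_n)$. The Gaussian tail
estimate and a union bound give
\begin{equation}\label{upper}
\max_i|\zeta_i-\xi_n|\le w+o_P(1),\qquad
\max_i\big(|\zeta_{i+1}-\zeta_i|+|\zeta_{\cI_i}-\zeta_i|\big)\convprob0.
\end{equation}
Apply Lemma \ref{lem3} with $q=m$ and $p=\ell_n$, which is allowed by
(\ref{expand}). It yields
$$
\big\|\max_i{\cal E}_{\cI_i}\big\|_p\le
Ce^{m/2+o(1)}\sqrt{\ell_n\delta(2Kb)}\to0.
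$$
Together with (\ref{upper}), this shows that on $\Omega_{n,K}$, uniformly in
$u\le n$,
$$
S_m(u)-S_m(N(u))=(u-N(u))\,\eps_nH_m(\zeta_{[u/b]})+o_P(b\eps_n).
$$
By Lemma \ref{lem4} and (\ref{Nlin}), we arrive at
\begin{equation}\label{unif}
\sup_{0\le t\le1}\big|Q(nt)/\hat a_n-tH_m(\xi_n)H_m(\zeta_{[nt/b]})\big|
\convprob0.
\end{equation}
If $\lambda=0$, then (\ref{upper}) and (\ref{unif}) complete the proof.

Let $\lambda>0$. We show that, for fixed $0\le t_1<t_2\le1$,
\begin{equation}\label{lower}
\max_{t_1\le ib/n\le t_2}(\zeta_i-\xi_n)\convprob w.
\end{equation}
We compare with a tree of finite depth, a standard device for logarithmically
correlated fields (cf.\ \cite{BDG}, \cite{Kistler}). Fix $k\ge3$ and put
$M:=[\eps_n^{-1/k}]$. Consider the indices
$$
i=\lceil t_1n/b\rceil+\sum_{r=1}^{k-2}2d_rM^{k-1-r},\qquad
d_r\in\{0,\ldots,[M/2]-1\}.
$$
Since $M^{k-1}=o(n/b)$, for large $n$ they all occur in (\ref{lower}). If the
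digits of $i$ and $i'$ first differ at place $r$, then
$|i-i'|\ge M^{k-1-r}+1$. The corresponding windows are thus at distance at
least $M^{k-1-r}b$, and (\ref{corr}) and (\ref{expand}) give
$$
\Exp(\zeta_i-\zeta_{i'})^2\ge2\Big(1-\frac{\rho(M^{k-1-r}b)}{\rho_b}\Big)
=2(k-1-r)\frac{v+o(1)}{k\ell_n}.
$$
Attach to each string $(d_1,\ldots,d_r)$, $1\le r\le k-2$, an independent
centered normal variable of variance $\sigma^2:=v/((k+1)\ell_n)$. Let $g_i$ be
the sum of these variables over the initial strings of $i$. For large $n$,
$$
\Exp(g_i-g_{i'})^2=2(k-1-r)\sigma^2\le\Exp(\zeta_i-\zeta_{i'})^2.
$$
The Sudakov-Fernique inequality \cite[Chapter 13]{BLM} states that, for
centered Gaussian vectors, such an ordering of the increments implies
$\Exp\max g_i\le\Exp\max\zeta_i$. Choosing the best digit successively at each
level of the tree, we find
$$
\Exp\max g_i\ge(1+o(1))(k-2)\,\sigma\sqrt{2\log M}\ \to\
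\frac{k-2}{\sqrt{k(k+1)}}\,w.
$$
As $k$ is arbitrary and $\Exp\xi_n=0$, the maximum in (\ref{lower}) has
expectation at least $w-o(1)$. By the Gaussian Poincar\'e inequality, its
variance is at most $\max_i\Var(\zeta_i-\xi_n)$, which tends to zero by
(\ref{vars}). With (\ref{upper}), this proves (\ref{lower}).

By symmetry, the corresponding minimum tends to $-w$. Successive differences
of the $\zeta_i$ are uniformly small by (\ref{upper}). Hence the set
$\{\zeta_i-\xi_n:t_1\le ib/n\le t_2\}$ converges in probability to $[-w,w]$ in
the Hausdorff metric. Apply this to the cells of an arbitrarily fine fixed
partition of $[0,1]$, and use (\ref{unif}). The Hausdorff distance between the
graph and $\Gamma(\xi_n)$ then tends to zero in probability. Since
$\xi_n\eqdist\xi$, the theorem is proved.
\proofend

\subsection{Proof of Theorem \ref{thm4}}\label{sec:p4}

Condition (\ref{crit}) says that $\Lambda_n(1)\to0$. By Lemma \ref{lem2}, it
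implies $\Lambda_n(x)\to0$ for all $x$. Then (\ref{upper}) and (\ref{unif})
with $w=0$ give
$$
\sup_{0\le t\le1}|Q(nt)/\hat a_n-tH_m^2(\xi_n)|\convprob0,
$$
which proves sufficiency.

Conversely, suppose that $Q$ has a weak limit with normalization $a_n$. By
Theorem \ref{thm1}, the limit is $t\Xi$ with $P(\Xi>0)>0$.

\medskip\noindent{\it Step 1: $\rho$ is slowly varying.}
We have $\sum_k\rho_k^m=\infty$, for otherwise $X(n)=O_P(\sqrt n)$, contrary
to Corollary \ref{cor1}. Put
$$
\sigma_n^2:=\Var(cS_m(n))=c^2m!\sum_{k=0}^{n-1}\sum_{|j|\le k}\rho_j^m.
$$
Since $\rho_k\to0$ and $\sigma_n^2/n\to\infty$,
$$
\Var(X(n)-cS_m(n))\le C\sum_{i,j=1}^n\rho_{i-j}^{m+1}=o(\sigma_n^2).
$$
By hypercontractivity, $cS_m(n)/\sigma_n$ has bounded fourth moments. So
every subsequential limit in law of $X^2(n)/\sigma_n^2$ has mean one. On the
other hand, $X^2(n)/(na_n)\Rightarrow\Xi$ by (\ref{lin}). Comparing the two
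normalizations, we get $\sigma_n^2/(na_n)\to\Exp\,\Xi\in(0,\infty)$.

Thus $\sigma_n^2$ is regularly varying with index $2$. Two applications of the
monotone density theorem give $\sigma_n^2\sim c^2m!\,n^2\rho_n^m$. Hence
$\rho$ is slowly varying and $a_n$ is of the order of $b\eps_n$. From
(\ref{lin}) and (\ref{Xlin}) we now obtain
\begin{equation}\label{line}
\sup_{u\le2n}|Q(u)-c^2u\eps_n^2H_m^2(\xi_n)|=o_P(b\eps_n).
\end{equation}

\medskip\noindent{\it Step 2: $\rho_b\sim\rho_n$.}
Compare (\ref{line}) at $u=n$ with (\ref{point}) at $t=1$. We have
$\vartheta_n\le1$, and $H_m(\xi_n)$ has a fixed law with no atom at zero.
Therefore
$$
H_m(\zeta(n))=\vartheta_n^{m/2}H_m(\xi_n)+o_P(1).
$$
Both $\zeta(n)$ and $\xi_n$ are standard normal, so $\vartheta_n\to1$. By
Lemma \ref{lem2}, $\rho(n\rho_n^x)\sim\rho_n$ for all $x$. Lemma \ref{lem4},
(\ref{Nlin}) and (\ref{line}) now give
\begin{equation}\label{slope}
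\sup_{u\le2n}\big|S_m(u)-S_m(N(u))-(u-N(u))\,\eps_nH_m(\xi_n)\big|
=o_P(b\eps_n).
\end{equation}

By Lemma \ref{lem2}, it remains to show that
$\Lambda_n(1/3)-\Lambda_n(1/6)\to0$. Suppose instead that this difference is
at least $\lambda_0>0$ along a subsequence, to which we now restrict $n$. We
shall add a bump to $\{\eta_j\}$ at a random place. It will change the law of
the sequence by $o(1)$ in total variation, and yet violate (\ref{slope}). The
total variation bound uses the second moment method of minimax detection
theory (see Ingster and Suslina \cite{IS}).

\medskip\noindent{\it Step 3: construction of the bump.}
Put $L:=[n\rho_n^{1/3}]$, $L':=[n\rho_n^{1/6}]$, and
$$
g:=\frac1L\sum_{k=1}^L(\eta_k-\eta_{k+2L'}),\qquad
\Delta:=\Exp g^2\ge2(\rho_L-\rho_{L'})\ge\frac{2\lambda_0\rho_n}{\ell_n}.
$$
The average of $\Exp(\eta_jg)$ over $1\le j\le L$ equals $\Delta/2$, so there
is a $j_0$ with $\Exp(\eta_{j_0}g)\ge\Delta/2$. Let $y:=\sqrt{\lambda_0/24}$
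and $s:=y\sqrt{\rho_n}/\Exp(\eta_{j_0}g)$. For integers $u$ and $j$ define
$$
g_u:=\frac sL\sum_{k=1}^L(\eta_{u+k-j_0}-\eta_{u+k-j_0+2L'}),\qquad
f(j):=\Exp(\eta_jg_0).
$$
Then
\begin{equation}\label{bump1}
f(0)=y\sqrt{\rho_n},\qquad s\le\frac{C\ell_n}{\sqrt{\rho_n}},\qquad
\Exp g_u^2=s^2\Delta\le\frac{4y^2\rho_n}\Delta\le\frac{\ell_n}{12}.
\end{equation}
The sequence $\rho_j$, $j\in\mathbb Z$, is symmetric and unimodal. By
telescoping and Potter's bound, for integers $1\le h\le B$,
$$
\sum_{j\in\mathbb Z}|\rho_{j+h}-\rho_j|\le2\sum_{|j|\le B}\rho_j\le CB\rho_B.
$$
Use this with $B=2L'$ and with $B=Kb$. In both cases $\rho_B\sim\rho_n$, and
$b/L=O(\rho_n^{1/6})$. We obtain
\begin{equation}\label{bump2}
\sum_{j\in\mathbb Z}|f(j)|\le CsL'\rho_n,\qquad
\max_{|j|\le Kb}|f(j)-f(0)|\le\frac{Csb\rho_n}L=o(\sqrt{\rho_n}).
\end{equation}

Let $U$ be uniform on $\{n+1,\ldots,2n\}$ and independent of $\{\eta_j\}$, and
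put
$$
\eta_j^*:=\eta_j+f(j-U),\qquad j\in\mathbb Z.
$$
Since $f(j-u)=\Exp(\eta_jg_u)$, the Cameron-Martin formula shows that the law
of $\{\eta_j^*\}$ has density
$$
{\cal L}:=\frac1n\sum_{u=n+1}^{2n}\exp\big(g_u-\tfrac12\Exp g_u^2\big)
$$
with respect to that of $\{\eta_j\}$. The definition of $g_u$ gives
$\sum_u|\Exp(g_0g_u)|\le2s\sum_j|f(j)|$. Using $e^x-1\le|x|e^{|x|}$,
(\ref{bump1}) and (\ref{bump2}), we find
$$
\Exp({\cal L}-1)^2=\frac1{n^2}\sum_{u,u'}\big(e^{\Exp(g_ug_{u'})}-1\big)
\le\frac{Ce^{\ell_n/12}s^2L'\rho_n}n\le C\ell_n^2\rho_n^{1/12}\to0.
$$
The total variation distance between the two laws therefore tends to zero.
Hence (\ref{Nlin}) and (\ref{slope}) also hold for the quantities $N^*$,
$S_m^*$ and $\xi_n^*$, computed from $\{\eta_j^*\}$ by the same formulas and
with the same constants. Moreover,
$$
|\xi_n^*-\xi_n|\le\frac1{n\sqrt{\rho_n}}\sum_j|f(j)|\le
C\ell_n\rho_n^{1/6}\to0.
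$$
Taking $u=U$, we conclude that
\begin{align}
U-N^*(U)&=cU\eps_nH_m(\xi_n)+o_P(b),\label{star1}\\
S_m^*(U)-S_m^*(N^*(U))&=(U-N^*(U))\,\eps_nH_m(\xi_n)+o_P(b\eps_n).
\label{star2}
\end{align}

\medskip\noindent{\it Step 4: the contradiction.}
We compute the left side of (\ref{star2}) directly. Fix $K$, condition on $U$,
and put $\cI:=(U-Kb,U+Kb]$. All the estimates below are uniform in the value
of $U$. We have
$$
H_m(\eta_j^*)=\sum_{q=0}^m\binom mq f(j-U)^{m-q}H_q(\eta_j).
$$
By (\ref{bump2}) and the weighted inequality (\ref{max}), replacing $f(j-U)$
by $y\sqrt{\rho_n}$ changes the sums over subintervals of $\cI$ by
$o_P(b\eps_n)$, uniformly. For $q=0$ this follows from (\ref{bump2}) alone.
Since $\rho_{2Kb}\sim\rho_n$, (\ref{corr}) gives $\zeta_\cI-\xi_n\convprob0$.
Apply Lemma \ref{lem3} for $q=1,\ldots,m$, and use
$\sum_q\binom mqy^{m-q}H_q(x)=H_m(x+y)$. The result is
$$
\max_{I\subset\cI}\Big|\sum_{j\in I}H_m(\eta_j^*)-|I|\,\eps_nH_m(\xi_n+y)
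\Big|=o_P(b\eps_n).
$$
Here $K$ is arbitrary and $U-N^*(U)=O_P(b)$. So (\ref{star2}) holds with
$H_m(\xi_n+y)$ in place of $H_m(\xi_n)$ as well. Subtracting the two versions
and using (\ref{star1}) and $U>n$, we obtain
$$
H_m(\xi_n)\big(H_m(\xi_n+y)-H_m(\xi_n)\big)\convprob0.
$$
But $y>0$ is fixed, so the left side is a fixed non-zero polynomial of a
standard normal variable. This contradiction proves (\ref{crit}).
\proofend

\begin{thebibliography}{99}

\bibitem{Bahadur}
R.~R. Bahadur.
\newblock A note on quantiles in large samples.
\newblock {\em Ann. Math. Statist.}, 37:577--580, 1966.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\newblock {\em Regular Variation}.
\newblock Cambridge University Press, Cambridge, 1987.

\bibitem{BDG}
E. Bolthausen, J.-D. Deuschel and G. Giacomin.
\newblock Entropic repulsion and the maximum of the two-dimensional harmonic
crystal.
\newblock {\em Ann. Probab.}, 29:1670--1692, 2001.

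\bibitem{BGR}
C. Bordenave, Y. Gousseau and F. Roueff.
\newblock The dead leaves model: a general tessellation modeling occlusion.
\newblock {\em Adv. in Appl. Probab.}, 38:31--46, 2006.

\bibitem{BLM}
S. Boucheron, G. Lugosi and P. Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, Oxford, 2013.

\bibitem{CC}
E. Cs\'aki and M. Cs\"org\H o.
\newblock On Bahadur-Kiefer type processes for sums and renewals in dependent
cases.
\newblock arXiv:1405.6537, 2014.

\bibitem{CCK10}
E. Cs\'aki, M. Cs\"org\H o and R. Kulik.
\newblock On Vervaat processes for sums and renewals in weakly dependent
cases.
\newblock In {\em Dependence in Probability, Analysis and Number Theory},
pages 145--156. Kendrick Press, Heber City, UT, 2010.

\bibitem{CCK13}
E. Cs\'aki, M. Cs\"org\H o and R. Kulik.
\newblock Strong approximations for long memory sequences based partial sums,
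counting and their Vervaat processes.
\newblock arXiv:1302.3740, 2013.

\bibitem{CCRS}
E. Cs\'aki, M. Cs\"org\H o, Z. Rychlik and J. Steinebach.
\newblock On Vervaat and Vervaat-error-type processes for partial sums and
renewals.
\newblock {\em J. Statist. Plann. Inference}, 137:953--966, 2007.

\bibitem{CK}
M. Cs\"org\H o and R. Kulik.
\newblock Reduction principles for quantile and Bahadur-Kiefer processes of
long-range dependent linear sequences.
\newblock {\em Probab. Theory Related Fields}, 142:339--366, 2008.

\bibitem{CSW}
M. Cs\"org\H o, B. Szyszkowicz and L. Wang.
\newblock Strong invariance principles for sequential Bahadur-Kiefer and
Vervaat error processes of long-range dependent sequences.
\newblock {\em Ann. Statist.}, 34:1013--1044, 2006. Correction:
35:2815--2817, 2007.

\bibitem{DM}
P. Deheuvels and D.~M. Mason.
\newblock Bahadur-Kiefer-type processes.
\newblock {\em Ann. Probab.}, 18:669--697, 1990.

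\bibitem{DT}
H. Dehling and M.~S. Taqqu.
\newblock The empirical process of some long-range dependent sequences with an
application to $U$-statistics.
\newblock {\em Ann. Statist.}, 17:1767--1783, 1989.

\bibitem{IS}
Yu.~I. Ingster and I.~A. Suslina.
\newblock {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
\newblock Lecture Notes in Statistics 169. Springer, New York, 2003.

\bibitem{Janson}
S. Janson.
\newblock {\em Gaussian Hilbert Spaces}.
\newblock Cambridge University Press, Cambridge, 1997.

\bibitem{Kiefer}
J. Kiefer.
\newblock Deviations between the sample quantile process and the sample df.
\newblock In {\em Nonparametric Techniques in Statistical Inference}, pages
299--319. Cambridge University Press, London, 1970.

\bibitem{Kistler}
N. Kistler.
\newblock Derrida's random energy models. From spin glasses to the extremes of
correlated random fields.
\newblock In {\em Correlated Random Systems: Five Different Methods}, Lecture
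Notes in Math. 2143, pages 71--120. Springer, Cham, 2015.

\bibitem{Lamperti}
J. Lamperti.
\newblock Semi-stable stochastic processes.
\newblock {\em Trans. Amer. Math. Soc.}, 104:62--78, 1962.

\bibitem{MY}
Y. Mittal and D. Ylvisaker.
\newblock Limit distributions for the maxima of stationary Gaussian processes.
\newblock {\em Stochastic Process. Appl.}, 3:1--18, 1975.

\bibitem{Vervaat72}
W. Vervaat.
\newblock Functional central limit theorems for processes with positive drift
and their inverses.
\newblock {\em Z. Wahrsch. Verw. Gebiete}, 23:245--253, 1972.

\bibitem{Vervaat85}
W. Vervaat.
\newblock Sample path properties of self-similar processes with stationary
increments.
\newblock {\em Ann. Probab.}, 13:1--27, 1985.

\end{thebibliography}

\end{document}
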